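\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\setlist{noitemsep}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{\mathsf{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wbar}{\overline{W}}

\begin{document}
\title{The Price of Lexical Ordering:\\ Counterfactual Policy Optimization with Several Binary Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one binary outcome, Scauda, Freidling and Zhao showed that an optimal change of treatment policy under a worst-case harm budget ranks the subgroups and gives each a single destination. We determine how much of this survives with $k$ binary endpoints, when a person counts as harmed if any endpoint worsens. Covariates take finitely many values and the dependence across treatments is unrestricted. We ask by what factor the harm budget must grow before the optimal welfare gain can be matched by a rule that gives every subgroup, with at most one exception, a single destination. In the worst case this factor is exactly $4/3$ for two endpoints and has order $k/\log k$ in general. The lower bounds hold for every ranking score, in examples where each new treatment stochastically dominates each treatment in use. The first example has four treatments and the second has exponentially many in $k$. One explicit priority rule attains both upper bounds. The general upper bound comes from a coupling of random subsets of a $k$-element set that preserves, simultaneously for all pairs taken from two families, a fraction of order $(\log k)/k$ of the largest possible probability of intersecting.
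\end{abstract}

\section{Introduction}

A treatment is seldom judged on one endpoint. A cancer therapy may be assessed on tumour response and on several toxicities, and a patient who develops a toxicity because of a change of therapy has been harmed in that respect, even if the change helps on average. A trial reveals the joint distribution of the endpoints within each arm. It does not reveal how one patient's endpoints under different arms are related. A policy maker who wants to guarantee that few people are harmed must therefore guard against every such relation.

\citet{sfz} studied this problem for a scalar outcome. They found that, under suitable conditions, an optimal change of policy has a \emph{lexical leapfrogging} form: subgroups are served in order of their ratio of gain to worst-case harm, and everyone who moves goes to the best arm. For a binary outcome with unrestricted dependence, their theorem needs no condition on the marginal laws. They list the restriction to a scalar outcome first among the limitations of their framework.

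We show that the restriction is essential, and we find the cost of ignoring it. With several endpoints, the dependence that makes one switch most harmful can be incompatible with the dependence that makes other switches most harmful. A lottery over many switches then has a much smaller worst case than the switches have separately. No change of score or of destination recovers this advantage.

\subsection{Preview of the mathematical results}\label{sec:preview}

We use the model of \citet{sfz} with a vector outcome. The covariate $X$ and the current treatment $Z$ take values in finite sets $\mathcal X$ and $\mathcal Z$, and $d(z\mid x)$ is the baseline policy. A pair $(z,x)$ is a \emph{subgroup}. A \emph{policy transition} is a Markov kernel $\kappa(z'\mid z,x)$ that generates the new treatment $Z'$. Write $[k]=\{1,\dots,k\}$; logarithms are natural. We assume the following throughout.
\begin{description}
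\item[A1] The potential outcomes $Y(z)$ lie in $\{0,1\}^k$, with $1$ the favourable value, and $(Z,Z')$ is independent of $Y(\cdot)$ given $X$.
\item[A2] The law of each vector $Y(z)$ given $X=x$ is known. The joint law $\gamma$ of $Y(\cdot)$ given $X$ ranges over the Fr\'echet class $\Gamma_{\mathrm F}$ of all couplings of these laws.
\item[A3] Welfare is the expectation of a given function $u:\{0,1\}^k\to\mathbb R$.
\item[A4] A person is harmed if some endpoint worsens, that is, if $Y(Z)\not\le Y(Z')$ in the coordinatewise order.
\end{description}
The gain and the worst-case harm of a transition are
\[
G(\kappa)=\E_\kappa\{u(Y(Z'))-u(Y(Z))\},\qquad
W(\kappa)=\max_{\gamma\in\Gamma_{\mathrm F}}\P_{\kappa,\gamma}\{Y(Z)\not\le Y(Z')\}.
\]
The policy maker maximizes $G(\kappa)$ subject to a budget on $W(\kappa)$.

\begin{definition}
A \emph{destination} of the subgroup $(z,x)$ is an arm $z'\ne z$ with $\kappa(z'\mid z,x)>0$. A transition is \emph{simple} if at most one subgroup has more than one destination. The \emph{price of lexical ordering} $\Pi(k)$ is the infimum of all $C$ with the following property: in every instance with $k$ endpoints and for every transition $\kappa$, some simple $\kappa^\circ$ satisfies
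\[
G(\kappa^\circ)\ge G(\kappa)\quad\text{and}\quad W(\kappa^\circ)\le C\,W(\kappa).
\]
\end{definition}

Every lexical leapfrogging transition is simple, and so is every deterministic transition. So is any rule that ranks the subgroups by an arbitrary score, picks an arbitrary destination for each, and moves an arbitrary fraction of it. The one exception accommodates the subgroup that is being served when the budget runs out. Theorem~1 of \citet{sfz} gives $\Pi(1)=1$. Our main result is the following.

\begin{theorem}\label{thm:main}
Under A1--A4, $\Pi(2)=4/3$, and there is an absolute constant $c>0$ such that for all $k\ge2$,
\[
c\,\frac{k}{\log k}\le\Pi(k)\le\min\Big\{k,\ 320\,\frac{k}{\log k}\Big\}.
\]
The upper bounds are attained by the priority rule of Section~\ref{sec:priority}, whose scores do not depend on $d$. The lower bounds hold without covariates, with $u(y)=\sum_l y_l$, and with every new arm stochastically dominating every arm in use.
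\end{theorem}

Here one random vector stochastically dominates another if they can be coupled so that the first is at least the second in every coordinate. The mechanism is already visible with four arms.

\begin{example}\label{ex:four}
Let $k=2$ and $u(y)=y_1+y_2$. Each arm takes two values, each with probability $1/2$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Arm $z$ & $d(z)$ & First value & Second value & Mean utility\\
\midrule
1 & $1/2$ & $(1,0)$ & $(0,0)$ & $1/2$\\
2 & $1/2$ & $(0,1)$ & $(0,0)$ & $1/2$\\
3 & $0$ & $(0,0)$ & $(1,1)$ & $1$\\
4 & $0$ & $(0,1)$ & $(1,0)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Arms 3 and 4 each dominate arms 1 and 2. Each of the four switches from $\{1,2\}$ to $\{3,4\}$ has worst-case harm $1/2$. So does every simple transition that moves everybody to a new arm (Lemma~\ref{lem:tier} below).

Now send everybody to arm 3 or arm 4 by a fair coin. Let $\xi_z$ indicate that $Y(z)$ takes its first value. The number of harmful switches among the four is
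\begin{equation}\label{eq:bell}
\xi_1\xi_3+\xi_2\xi_3+\xi_1\xi_4+\xi_2(1-\xi_4)\le\xi_1+\xi_2+\xi_3,
\end{equation}
as one checks separately for $\xi_3=0$ and $\xi_3=1$. The right side has mean $3/2$ under every coupling. The lottery therefore has the same gain and worst-case harm at most $3/8$.
\end{example}

\subsection{Related work and our contributions}

Counterfactual harm has been formalized and bounded by \citet{richens} and \citet{kallus}, and built into policy learning by \citet{benmichael} and \citet{jin}, among others. The closest work is \citet{sfz}. We take from it the model, the question of when a ranking is optimal, and the rerouting argument in Lemma~\ref{lem:reroute}. \citet{gao} use multi-marginal optimal transport to bound causal quantities that involve several arms. Our priority rule is the standard greedy solution of the continuous multiple-choice knapsack problem \citep{sinha}, used for costly treatments by \citet{sverdrup}.

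Coupling many laws so that every pair is almost optimally coupled has been studied mainly when pairs should be close. For the probability of disagreement the loss is at most a factor of two \citep{kt,angel}, and \citet{li} treat other transport costs. We need to \emph{maximize} the probability that two random sets intersect, and the loss turns out to be nearly linear in the dimension. The rate $(\log k)/k$ also appears in approximation algorithms for two-variable constraint satisfaction over an alphabet of size $k$ \citep{kkt}, where it is obtained by semidefinite programming.

Several of our ingredients are known. Inequality~\eqref{eq:bell} is the Bell inequality of \citet{ch}. The entropy argument in Lemma~\ref{lem:guess} is modelled on the set-disjointness bound of \citet{razborov}. Random subsampling is a familiar way to preserve the value of a constraint satisfaction problem \citep{barak}, and Proposition~\ref{prop:arms} uses the folklore construction of a game from random permutations. The loads in Section~\ref{sec:upper} form a lexicographically optimal base in the sense of \citet{fujishige}. Our contributions are the exact constant for two endpoints, the instance with price of order $k/\log k$, and the coupling theorem that matches it. We know of no earlier bounds on $\Pi(k)$ for $k\ge2$.

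\subsection{Paper outline}

Section~\ref{sec:priority} defines the priority rule and turns the problem into one about random sets. Section~\ref{sec:two} treats two endpoints. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the general lower and upper bounds, and Section~\ref{sec:discussion} discusses their scope. The three longest proofs are in the Appendix.

\section{Priority rules and random sets}\label{sec:priority}

Let $\Delta(z,z',x)$ be the conditional mean gain of a switch from $z$ to $z'$ given $X=x$. Let $H(z,z',x)$ be the largest conditional probability of $Y(z)\not\le Y(z')$ over couplings of these two arms. A transition is described by its flows $w_{zz'}(x)=\P(X=x)\,d(z\mid x)\,\kappa(z'\mid z,x)$. Its \emph{pairwise harm} is
\[
\Wbar(\kappa)=\sum_{x,z,z'}w_{zz'}(x)H(z,z',x)\ \ge\ W(\kappa).
\]

For each subgroup, plot the points $(H(z,z',x),\Delta(z,z',x))$, $z'\in\mathcal Z$. Start at the origin, which represents $z'=z$, and follow the upper boundary of their convex hull for as long as it rises. Each segment is a \emph{step} from one arm to another, and its \emph{score} is its slope, which may be $+\infty$. The \emph{priority rule} $\kappa^g$ carries out the steps of all subgroups in decreasing order of score until the gain equals $g$. The last step may be applied to only part of its subgroup. For $g\le0$ nobody moves. This transition is simple, and the scores do not involve $d$.

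\begin{lemma}\label{lem:greedy}
If $G(\kappa)\ge g$, then $\Wbar(\kappa^g)\le\Wbar(\kappa)$.
\end{lemma}
\begin{proof}
Carrying out all steps gives the largest possible gain, so $\kappa^g$ exists. If it uses no step of finite score, then $\Wbar(\kappa^g)=0$. Otherwise let $\lambda\in(0,\infty)$ be the last score used. Every subgroup is then assigned only to maximizers of $\Delta-\lambda H$. Hence $G(\kappa)-\lambda\Wbar(\kappa)\le g-\lambda\Wbar(\kappa^g)$.
\end{proof}

The next lemma is the second step in the proof of the leapfrogging lemma of \citet{sfz}, which does not need a scalar outcome.

\begin{lemma}\label{lem:reroute}
Any transition can be replaced by one with the same gain and no larger worst-case harm in which, at each $x$, no arm both sends people to other arms and receives people from other arms.
\end{lemma}
\begin{proof}
Fix $x$. Consider the flow matrices that have the given row and column sums and no larger harm under any coupling. They form a nonempty compact set, so one of them has maximal trace. Suppose it has $w_{ab},w_{bc}>0$ with $a\ne b$ and $b\ne c$. Subtract a small amount from these entries and add it to $w_{ac}$ and $w_{bb}$. The margins are unchanged. Harm does not increase, because $Y(a)\not\le Y(c)$ implies $Y(a)\not\le Y(b)$ or $Y(b)\not\le Y(c)$. The trace increases, a contradiction. Finally, the gain depends only on the margins.
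\end{proof}

Fix $x$ and such a transition. Index the sending arms by $i$ and the receiving arms by $j$, and put
\[
A_i=\{l\in[k]:Y_l(i)=1\},\qquad B_j=\{l\in[k]:Y_l(j)=0\}.
\]
The switch $i\to j$ is harmful exactly when $A_i\cap B_j\ne\emptyset$. Write $H_{ij}$ for the largest probability of this event. Suppose that at each $x$ there is one coupling with
\begin{equation}\label{eq:simul}
\P(A_i\cap B_j\ne\emptyset)\ge H_{ij}/C\quad\text{for all }i,j.
\end{equation}
Then, with $g=G(\kappa)$,
\begin{equation}\label{eq:chain}
W(\kappa^g)\le\Wbar(\kappa^g)\le\Wbar(\kappa)\le C\,W(\kappa).
\end{equation}

The value $C=k$ is always available. Draw an endpoint $l$ uniformly and, given $l$, couple the arms so that all the events $\{l\in A_i\}$ and $\{l\in B_j\}$ are nested. The probability in \eqref{eq:simul} is then at least $k^{-1}\sum_l\min\{\P(l\in A_i),\P(l\in B_j)\}\ge H_{ij}/k$. Thus $\Pi(k)\le k$.

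All our lower bounds use instances of one kind.

\begin{definition}
An instance without covariates is \emph{two-tier at level $\delta$} if its arms divide into \emph{incumbents}, which carry all the mass of $d$, and \emph{new arms}, as follows. The incumbents share one mean utility, the new arms share a larger one, and $H_{ij}=\delta$ for every incumbent $i$ and new arm $j$.
\end{definition}

In such an instance the gain is a fixed positive multiple of the fraction $m(\kappa)$ of the population that is moved to new arms.

\begin{lemma}\label{lem:tier}
In a two-tier instance, every simple transition satisfies $W(\kappa)\ge\delta\,m(\kappa)$. A transition with at most $D$ destinations per subgroup satisfies $W(\kappa)\ge\delta\,m(\kappa)/D$.
\end{lemma}
\begin{proof}
Join an incumbent to a new arm if the flow between them is positive. A cycle would contain two incumbents of degree at least two, so for a simple transition this graph is a forest. Root each tree, and generate each child from its parent using their most harmful coupling. Every edge then has harm probability $\delta$. For the second claim, apply this construction after keeping only the heaviest edge at each incumbent.
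\end{proof}

Consequently $\Pi(k)\ge\delta\,m(\kappa)/W(\kappa)$ for any transition $\kappa$ with $W(\kappa)>0$ in a two-tier instance.

\section{Two endpoints}\label{sec:two}

Example~\ref{ex:four} is the worst case for $k=2$, however many arms and subgroups there are. To prove this we do not need \eqref{eq:simul} in full. It is enough to approximate additive lower bounds on $H_{ij}$.

\begin{lemma}\label{lem:two}
Let $(A_i)$ and $(B_j)$ be finite families of random subsets of $\{1,2\}$ with given laws. Let $\alpha_i,\beta_j$ be real numbers with $\alpha_i+\beta_j\le H_{ij}$ for all $i,j$. Then some coupling satisfies $\P(A_i\cap B_j\ne\emptyset)\ge\frac34(\alpha_i+\beta_j)$ for all $i,j$.
\end{lemma}

The proof, in Appendix~\ref{app:two}, divides the probability space into two parts. On the first, all arms agree on which endpoint is to be harmed, and nothing is lost. On the second, a fair coin decides whether the regions used for the two endpoints coincide or overlap as little as possible. The average of these two arrangements yields the factor $3/4$.

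\begin{theorem}\label{thm:two}
For $k=2$, every transition $\kappa$ satisfies $\Wbar(\kappa^{G(\kappa)})\le\frac43W(\kappa)$. Moreover, $\Pi(2)=4/3$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reroute} and fix $x$. Among flows from the senders to the receivers with the same margins as $(w_{ij})$, let $w^\circ$ minimize $\sum w^\circ_{ij}H_{ij}$. Linear programming duality gives $\alpha_i,\beta_j$ with $\alpha_i+\beta_j\le H_{ij}$ and
\[
\sum_{i,j}w^\circ_{ij}H_{ij}=\sum_{i,j}w_{ij}(\alpha_i+\beta_j)\le\frac43\sum_{i,j}w_{ij}\P(A_i\cap B_j\ne\emptyset),
\]
where the probabilities refer to the coupling of Lemma~\ref{lem:two}. Using $w^\circ$ at every $x$ gives a transition with gain $G(\kappa)$ and pairwise harm at most $\frac43W(\kappa)$. Lemma~\ref{lem:greedy} now gives the upper bound. Example~\ref{ex:four} is two-tier at level $1/2$, so $\Pi(2)\ge(1/2)/(3/8)$.
\end{proof}

\section{A lower bound for many endpoints}\label{sec:lower}

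We begin with a short construction. It shows that the price is unbounded, and it determines the order of the price in the number of arms when endpoints are plentiful.

\begin{prop}\label{prop:arms}
For each $n\ge2$ there is an instance with $2n$ arms and $n^3$ endpoints in which every simple transition of maximal gain has $W=1$, while some transition of maximal gain has $W<4/n$. In any instance with at most $2n$ arms, $W(\kappa^{G(\kappa)})\le n\,W(\kappa)$ for all $\kappa$.
\end{prop}
\begin{proof}
Index the endpoints by $[n]\times[n^2]$, let $u(y)=\sum_ly_l$, and fix permutations $\sigma_{ij}$ of $[n^2]$ for $i,j\in[n]$. Incumbent $i$ has $d(i)=1/n$ and $A_i=\{(j,\sigma_{ij}(a_i)):j\in[n]\}$. New arm $j$ has $B_j=\{(j,b_j)\}$. Each $a_i$ and $b_j$ is uniform on $[n^2]$. This instance is two-tier at level $1$, so Lemma~\ref{lem:tier} gives the claim about simple transitions.

Choose the permutations independently and uniformly. For fixed vectors $a$ and $b$, the number of pairs with $\sigma_{ij}(a_i)=b_j$ is binomial with mean one. It is at least $4n$ with probability at most $1/(4n)!<n^{-4n}$. There are $n^{4n}$ choices of $(a,b)$, so for some permutations fewer than $4n$ of the $n^2$ switches are harmful in every realization. Sending everybody to a uniformly chosen new arm then has $W<4/n$.

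For the last claim, apply Lemma~\ref{lem:reroute}. At each $x$ there are at most $n$ senders or at most $n$ receivers. Pick an arm uniformly from the smaller side and couple it optimally with every arm on the other side. This gives \eqref{eq:simul} with $C=n$.
\end{proof}

To get close to $k$ we need a different construction. Each incumbent will occasionally succeed on a large set $S$ of endpoints. Each new arm will occasionally fail on one endpoint from a large set $T$. If $S$ and $T$ intersect, a coupling of these two arms can place the failure in the intersection. The lottery will use only pairs whose intersection is tiny. A coupling of all the arms must then, in effect, guess a point of $S\cap T$ from $T$ alone, with the help of a restriction on $S$. The next lemma limits how well this can be done.

Let $k$ be large, $s=\lfloor k/3\rfloor$ and $n=k-2s+4$. Let $\mathcal S$ and $\mathcal T$ be the families of subsets of $[k]$ of sizes $s$ and $n$. Call $S\in\mathcal S$ and $T\in\mathcal T$ \emph{neighbours}, written $S\sim T$, if $|S\cap T|=4$.

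\begin{lemma}[Guessing]\label{lem:guess}
There is an absolute constant $C_0$ such that the following holds for all large $k$. Let $(S,T)$ be a uniformly chosen pair of neighbours. For every map $\phi:\mathcal T\to[k]$ and every $\mathcal A\subseteq\mathcal S$ of density $\alpha=|\mathcal A|/|\mathcal S|>0$,
\[
\P\{S\in\mathcal A,\ \phi(T)\in S\cap T\}\le C_0\,\frac{\alpha}{k}\log\frac{k}{\alpha}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lower}. One obstacle remains: if any available $S$ and $T$ were disjoint, the policy maker could make that switch without harm. We remove all disjoint pairs by keeping only a sparse random sample of $\mathcal S$. Neighbours outnumber disjoint pairs by a factor of order $k^4$, which is enough for the guessing bound to survive the sampling.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_1$ such that, for all large $k$, there is a two-tier instance at level $1/k$ with $k$ endpoints and a transition $\kappa$ satisfying
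\[
m(\kappa)\ge\frac12,\qquad W(\kappa)\le C_1\frac{\log k}{k^2}.
\]
In this instance $u(y)=\sum_ly_l$ and every new arm stochastically dominates every incumbent. In particular, $\Pi(k)\ge k/(2C_1\log k)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Few sets are easy to guess.} Let $q_\phi(S)$ be the fraction of the neighbours $T$ of $S$ for which $\phi(T)\in S\cap T$. Put $\eta=3C_0(\log k)/k$, and let $\alpha$ be the density of $\mathcal A=\{S:q_\phi(S)>\eta\}$. If $\alpha\ge k^{-2}$, the probability in Lemma~\ref{lem:guess} is both greater than $\eta\alpha$ and at most $\eta\alpha$. Hence $\alpha<k^{-2}$, and for uniform $S\in\mathcal S$,
\begin{equation}\label{eq:tail}
\E\{(q_\phi(S)-\eta)_+\}\le k^{-2}\quad\text{for every }\phi.
\end{equation}

\textbf{Step 2: Sampling.} For fixed $T$ and uniform $S$, put $\theta_0=\P(S\cap T=\emptyset)$ and $\theta=\P(S\sim T)$. The complement of $T$ has $2s-4$ elements, so
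\[
\theta_0=\frac{\binom{2s-4}{s}}{\binom ks}\le\Big(\frac23\Big)^s,\qquad
\theta=\frac{\binom n4\binom{2s-4}{s-4}}{\binom ks}=\binom n4\theta_0.
\]
Let $N=\lfloor1/(8\theta_0)\rfloor$. For large $k$ we have $N\theta\ge\binom n4/16$, which is of order $k^4$. Draw $S_1,\dots,S_N$ independently and uniformly from $\mathcal S$, and define
\[
\Phi=\max_\phi\frac1N\sum_{i=1}^N(q_\phi(S_i)-\eta)_+.
\]

We use the symmetrization and contraction inequalities \citep[Lemmas 26.2 and 26.9]{ssbd}. Together they state that, for a finite class of real functions $q$, a $1$-Lipschitz function $\psi$, and independent uniform signs $\varepsilon_i$,
\[
\E\max_q\frac1N\sum_i\psi(q(S_i))\le\max_q\E\psi(q(S_1))+2\E\max_q\frac1N\sum_i\varepsilon_iq(S_i).
\]
By symmetry every $S$ has $\theta|\mathcal T|$ neighbours, so
\[
q_\phi(S)=\frac1{\theta|\mathcal T|}\sum_{T}\one\{S\sim T,\ \phi(T)\in S\cap T\}.
\]
The values $\phi(T)$ can be chosen separately for each $T$. Hence, by \eqref{eq:tail},
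\[
\E\Phi\le k^{-2}+\frac{2}{N\theta|\mathcal T|}\sum_T\E\max_{l\in[k]}R_{T,l},\qquad
R_{T,l}=\sum_i\varepsilon_i\one\{S_i\sim T,\ l\in S_i\cap T\}.
\]
Now $\E\max_lR_{T,l}\le(\sum_l\E R_{T,l}^2)^{1/2}=(4N\theta)^{1/2}$. Thus $\E\Phi\le k^{-2}+4(N\theta)^{-1/2}\le C_2k^{-2}$ for an absolute constant $C_2$.

Call $T$ \emph{admissible} if it meets every $S_i$. Let $\beta$ be the average, over $i$, of the fraction of the neighbours of $S_i$ that are not admissible. A uniformly chosen neighbour of $S_i$ meets $S_i$ and is independent of the other sampled sets. So $\E\beta\le(N-1)\theta_0\le1/8$. By Markov's inequality, with probability at least $1/4$ we have both
\[
\Phi\le2C_2k^{-2}\quad\text{and}\quad\beta\le1/2.
\]
Fix such a sample.

\textbf{Step 3: The instance.} There are $N$ incumbents, each of mass $1/N$. Incumbent $i$ has $A_i=S_i$ with probability $1/k$, and $A_i=\emptyset$ otherwise. There is one new arm for each admissible $T$. It has $B_T=\{l\}$ with probability $1/k$ for each $l\in T$, and $B_T=\emptyset$ otherwise.

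Incumbents have mean utility $s/k$ and new arms have mean utility $k-n/k$. We have $H_{iT}\le\P(A_i\ne\emptyset)=1/k$. Equality is attained by making $\{A_i=S_i\}$ coincide with $\{B_T=\{l\}\}$ for some $l\in S_i\cap T$. So the instance is two-tier at level $1/k$. Since $1/k\le1-n/k$, we may also couple so that $A_i\ne\emptyset$ implies $B_T=\emptyset$. This proves stochastic dominance.

\textbf{Step 4: The lottery.} For a person on arm $i$, draw a uniform neighbour $T$ of $S_i$. Switch the person to $T$ if it is admissible, and make no change otherwise. Then $m(\kappa)=1-\beta\ge1/2$.

Fix any coupling and condition on all the potential outcomes. Let $\phi(T)$ be the element of $B_T$ if $T$ is admissible and $B_T\ne\emptyset$, and define it arbitrarily otherwise. The conditional probability of harm is at most
\[
\frac1N\sum_i\one\{A_i\ne\emptyset\}\,q_\phi(S_i)\le\frac\eta N\sum_i\one\{A_i\ne\emptyset\}+\Phi.
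\]
Taking expectations gives $W(\kappa)\le\eta/k+2C_2k^{-2}$, as required.
\end{proof}

\begin{remark}
Small lotteries do not close the gap. By Lemma~\ref{lem:tier}, a transition that matches both the gain and the harm of $\kappa$ in Theorem~\ref{thm:lower} must give some subgroup at least $k/(2C_1\log k)$ destinations.
\end{remark}

\begin{remark}
In all three of our examples, a switch from an incumbent to a new arm worsens at most one endpoint. The lower bounds therefore hold for every nonnegative harm measure that is $0$ when no endpoint worsens and $1$ when exactly one does. The number of worsened endpoints is one such measure.
\end{remark}

\section{A matching coupling theorem}\label{sec:upper}

The logarithm in Theorem~\ref{thm:lower} cannot be removed by a better example. For large $k$, the coupling of Section~\ref{sec:priority}, which concentrates on one random endpoint, can always be improved.

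\begin{theorem}\label{thm:coupling}
Let $k\ge2$, and let $(A_i)$ and $(B_j)$ be finite families of random subsets of $[k]$ with given laws. There is a coupling under which
\[
\P(A_i\cap B_j\ne\emptyset)\ge\frac{\log k}{320\,k}\,H_{ij}\quad\text{for all }i,j.
\]
\end{theorem}

We describe the idea here and give the proof in Appendix~\ref{app:upper}. Draw a common random set $R$ of about $(\log k)/10$ endpoints. Each $A_i$ tries to \emph{contain} $R$, and each $B_j$ tries to \emph{meet} $R$. If both succeed, they intersect. A given common endpoint falls in $R$ with probability about $(\log k)/(10k)$, which is the source of the logarithm. Containing $R$ is a rare event, so this plan works only when $B_j$ has more probability to spare than $A_i$, by a small power of $k$. We measure spare probability by spreading each law as evenly as possible over the endpoints. When neither side has enough to spare, one of two simpler couplings does the job.

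\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:two} gives $\Pi(2)=4/3$. Lemma~\ref{lem:reroute}, Theorem~\ref{thm:coupling} and \eqref{eq:chain} give the bound $320k/\log k$, and the bound $k$ was shown in Section~\ref{sec:priority}. Theorem~\ref{thm:lower} gives the lower bound for large $k$. For the remaining $k\ge2$, add constant endpoints to Example~\ref{ex:four} and decrease $c$.
\end{proof}

\begin{remark}
The same factors bound the loss of welfare gain at a fixed budget. The gain of the priority rule is a nonnegative concave function of the allowance for $\Wbar$. So if $C$ is any of our upper bounds, the rule obtains at least a fraction $1/C$ of the optimal gain within the original budget. Conversely, in a two-tier instance with budget $W(\kappa)$, Lemma~\ref{lem:tier} limits simple transitions to a fraction $W(\kappa)/\{\delta\,m(\kappa)\}$ of the gain of $\kappa$.
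\end{remark}

\section{Discussion}\label{sec:discussion}

A ranked list of switches is easy to explain and to audit, and our results say what that convenience can cost. With one binary efficacy endpoint and one binary safety endpoint, the priority rule secures at least three quarters of the optimal gain, for any marginal laws. With many endpoints no rule that gives each subgroup a single destination has a constant guarantee, even when each new treatment dominates each incumbent.

The advantage of a lottery comes from partial identification. If the coupling were known, harm would be linear in $\kappa$, and the argument of Lemma~\ref{lem:greedy} would make a priority rule optimal. A lottery helps because it can be certified against all couplings at once.

Our analysis has limits. The marginal laws are treated as known. The constants in the general bounds are far apart, and we do not know $\Pi(3)$. The instance of Theorem~\ref{thm:lower} has exponentially many arms; Proposition~\ref{prop:arms} covers few arms and many endpoints, but the joint dependence on the two remains open. Finally, the upper bounds are proved only for binary endpoints, the harm measure in A4, and the full Fr\'echet class.

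\appendix
\section{Proofs}

The couplings below are described as \emph{schemes}. In a scheme all arms observe a shared random variable. Given that variable they act independently, and each either \emph{announces} a set or abstains. The scheme is valid if an arm with law $P$ announces each set $S$ with overall probability at most $P(S)$. We think of $P(S)$ as mass that the arm may spend. An arm that abstains draws its set from its unspent mass, normalized. This gives every arm the right law. A pair \emph{succeeds} if it announces intersecting sets, so its probability of success is a lower bound on $\P(A_i\cap B_j\ne\emptyset)$. Throughout, $U$ is a shared uniform variable on $(0,1)$.

\subsection{Proof of the result in Section~\ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
\textbf{Step 1: Normalization.} Put $L=\max_i\alpha_i+\max_j\beta_j\le1$. We may assume $L>0$. Let $s_i=\max_{i'}\alpha_{i'}-\alpha_i$ and $t_j=\max_{j'}\beta_{j'}-\beta_j$, so that $\alpha_i+\beta_j=L-s_i-t_j$. Let $f_i(1)$, $f_i(2)$ and $f_i(12)$ be the probabilities that $A_i$ contains $1$, contains $2$, and is nonempty. Define $g_j$ from $B_j$ in the same way. Then
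\[
L-s_i-t_j\le H_{ij}\le\min\{f_i(12),\ g_j(12),\ f_i(1)+g_j(2),\ f_i(2)+g_j(1)\}.
\]
Some $s_i$ and some $t_j$ vanish, so
\begin{equation}\label{eq:total}
f_i(12)\ge L-s_i,\qquad g_j(12)\ge L-t_j.
\end{equation}
The nonnegative numbers $\bar f_l=\min_i\{f_i(l)+s_i\}$ and $\bar g_l=\min_j\{g_j(l)+t_j\}$ satisfy $\bar f_1+\bar g_2\ge L$ and $\bar f_2+\bar g_1\ge L$. The lemma is symmetric in the two families, so we may assume $\bar g_1+\bar g_2\ge L$. Set
\[
c_1=(L-\bar g_2)_+,\qquad c_2=(L-\bar g_1)_+,\qquad c=c_1+c_2,\qquad e=L-c.
\]
Then $e\ge0$ and
\begin{equation}\label{eq:single}
f_i(l)\ge c_l-s_i\ \ (l=1,2),\qquad g_j(1)+c_2\ge L-t_j,\qquad g_j(2)+c_1\ge L-t_j.
\end{equation}

\textbf{Step 2: The region $U\le c$.} Split $[0,c]$ into intervals $J_1,J_2$ of lengths $c_1,c_2$. Each arm covers as much of $J_l$ as it can with its mass on $\{l\}$. It then covers as much of the remaining gaps as it can with its mass on $\{1,2\}$. It announces the set that covers $U$, if there is one. An arm with probabilities $f$ covers a total length $\min\{c,v(f)\}$, where
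\[
v(f)=\min\{f(1)+c_2,\ f(2)+c_1,\ f(12)\}.
\]
Call this length $p_i$ for $A_i$ and $q_j$ for $B_j$. A pair succeeds wherever both arms cover $U$, so this region contributes at least
\begin{equation}\label{eq:core}
(p_i+q_j-c)_+\ge\tfrac34(p_i+q_j-c).
\end{equation}

\textbf{Step 3: The unspent mass.} Define
\[
p_i'=\min\{e,\ f_i(12)-p_i\},\qquad q_j'=\min\{e,\ (v(g_j)-c)_+\}.
\]
By \eqref{eq:total} and \eqref{eq:single}, $p_i\ge c-s_i$ and $v(g_j)\ge L-t_j$. Hence
\begin{equation}\label{eq:sum}
p_i+p_i'\ge L-s_i,\qquad q_j+q_j'=\min\{L,v(g_j)\}\ge L-t_j.
\end{equation}
If $e=0$, then \eqref{eq:core} and \eqref{eq:sum} finish the proof. Assume $e>0$, and put $e'=\min\{2e,1-c\}\in[e,2e]$.

Arm $i$ has unspent mass at least $p_i'$ on nonempty sets. It reserves two disjoint portions of masses $p_{i1}'+p_{i2}'=p_i'$, such that all sets in portion $l$ contain $l$.

If $q_j'>0$, then arm $j$ has covered all of $[0,c]$. Its unspent mass on sets containing $1$ is
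\[
g_j(1)-c_1-\big(c_2-\P(B_j=\{2\})\big)_+=\min\{g_j(1)-c_1,\ g_j(12)-c\}\ge q_j',
\]
and the same bound holds for endpoint $2$. So, for some $\tau_j\in[0,q_j']$, it can reserve mass $\tau_j$ on $\{1,2\}$ and mass $q_j'-\tau_j$ on each singleton. The total $2q_j'-\tau_j$ is at most $2e$ and at most $1-c$, hence at most $e'$. If $q_j'=0$, put $\tau_j=0$.

\textbf{Step 4: The region $U>c$.} Toss a shared fair coin. Let $I_1=[c,c+e]$. Let $I_2=I_1$ on heads and $I_2=[c+e'-e,c+e']$ on tails. When $U\in I_l$, arm $i$ announces a set drawn from its portion $l$ with probability $p_{il}'/e$. On $I_1\cap I_2$ these two options are taken to be mutually exclusive, which is possible because $p_i'\le e$. This spends exactly the reserved mass.

Arm $j$ again covers part of the interval and announces the set covering $U$. On heads it places in $I_1$ its reserve of $\{1,2\}$ and half its reserve of each singleton, a total of $q_j'\le e$. Sets containing $l$ then cover length $(q_j'+\tau_j)/2$ of $I_l$.

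On tails, the left half of $[c,c+e']$ lies in $I_1$ and the right half lies in $I_2$. In the half corresponding to $l$, arm $j$ places its reserve of $\{l\}$ and half its reserve of $\{1,2\}$, a total of $q_j'-\tau_j/2\le e'/2$. Sets containing $l$ then cover length at least $q_j'-\tau_j/2$ of $I_l$.

The average of the two lengths is $3q_j'/4$. This region therefore contributes at least
\[
\sum_{l=1}^2\frac{p_{il}'}e\cdot\frac{3q_j'}4=\frac34\,\frac{p_i'q_j'}{e}\ge\frac34(p_i'+q_j'-e),
\]
because $(e-p_i')(e-q_j')\ge0$. Adding \eqref{eq:core} and using \eqref{eq:sum} gives at least $\frac34(L-s_i-t_j)$.
\end{proof}

\subsection{Proof of the result in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Choose in turn, each uniformly, a $2s$-subset $V$ of $[k]$, an $s$-subset $S$ of $V$, a $4$-subset $M$ of $S$, and an element $\omega$ of $M$. Put $T=([k]\setminus V)\cup M$. By symmetry $(S,T)$ is a uniform pair of neighbours, and $S\cap T=M$.

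For $D\subseteq[k]$ with $|D|\ge s$, let $g(D)$ be the fraction of the $s$-subsets of $D$ that belong to $\mathcal A$. Then $\E g(V)=\E g(V\setminus\{\omega\})=\alpha$. Given $(V,M)$, the set $S$ is uniform among the $s$-subsets of $V$ that contain $M$. These make up a fraction of all $s$-subsets of $V$ that tends to $1/16$. So for large $k$ we have $\P(S\in\mathcal A\mid V,M)\le20g(V)$, and
\begin{equation}\label{eq:smooth}
\P\{S\in\mathcal A,\ \phi(T)\in M\}\le20\E[g(V)\one\{\phi(T)\in M\}]=80\E[g(V)\one\{\phi(T)=\omega\}].
\end{equation}

Call $l\in V$ \emph{pivotal} if $g(V)>2g(V\setminus\{l\})$, and let $\nu(V)$ be the number of pivotal elements. Then
\[
g(V)\one\{\phi(T)=\omega\}\le2g(V\setminus\{\omega\})\one\{\phi(T)=\omega\}+g(V)\one\{\omega\text{ is pivotal}\}.
\]
Given $T$ and $M\setminus\{\omega\}$, the set $V\setminus\{\omega\}$ is determined, and $\omega$ is uniform on the other $n-3$ elements of $T$. Given $V$ alone, $\omega$ is uniform on $V$. Hence
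\begin{equation}\label{eq:split}
\E[g(V)\one\{\phi(T)=\omega\}]\le\frac{2\alpha}{n-3}+\frac{\E\{g(V)\nu(V)\}}{2s}.
\end{equation}

Fix $V$ with $g(V)>0$, and let $S'$ be uniform among the members of $\mathcal A$ contained in $V$. Exactly half the $s$-subsets of $V$ omit a given $l\in V$, so
\[
\P(l\notin S')=\frac{g(V\setminus\{l\})}{2g(V)}.
\]
For pivotal $l$ this is less than $1/4$, so the entropy of $\one\{l\in S'\}$ is at most $\log2-1/8$. Subadditivity of entropy gives
\[
\log\Big\{g(V)\binom{2s}s\Big\}\le2s\log2-\frac{\nu(V)}8.
\]
Since $\binom{2s}s\ge4^s/(2s+1)\ge4^s/k$, we obtain $\nu(V)\le8\log\{k/g(V)\}$. The function $y\mapsto y\log(k/y)$ is concave, so $\E\{g(V)\nu(V)\}\le8\alpha\log(k/\alpha)$. Both $n-3$ and $2s$ are at least $k/3$, and the lemma follows from \eqref{eq:smooth} and \eqref{eq:split}.
\end{proof}

\subsection{Proof of the result in Section~\ref{sec:upper}}\label{app:upper}

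\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Set
\[
r=\frac{\log k}{10},\qquad p=\frac rk,\qquad K=(1-p)^{-k},\qquad Q=k^{1/3}.
\]
Since $p\le1/10$, we have $K\le\exp\{r/(1-p)\}\le k^{1/9}$. Elementary maximization gives $(\log k)^2\le11k^{2/9}$ and $(\log k)^3\le123k^{2/9}$. Therefore
\begin{equation}\label{eq:const}
4K\max\{r^2,r^3\}\le Q.
\end{equation}
We construct four schemes and show that every pair $(i,j)$ succeeds with probability at least $pH_{ij}/8$ in one of them. Choosing a scheme uniformly at random then gives $pH_{ij}/32$, which is the claim.

\textbf{Step 1: Loads.} Consider an arm with law $P$. Divide the mass $P(S)$ of each nonempty $S$ into shares $m(S,l)\ge0$, $l\in S$, so as to minimize $\sum_la_l^2$, where $a_l=\sum_Sm(S,l)$ is the \emph{load} of $l$. Put $\rho(S)=\min_{l\in S}a_l$. At the minimum, $m(S,l)>0$ implies $a_l=\rho(S)$, since otherwise some of that share could be moved to a smaller load. Hence, for every $y\ge0$,
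\begin{equation}\label{eq:load}
P\{S\ne\emptyset:\rho(S)\le y\}=\sum_{l:\,a_l\le y}a_l\le ky.
\end{equation}
Lay the sets out on $[0,1]$ as consecutive intervals of lengths $P(S)$, in increasing order of $\rho(S)$ and with the empty set last. By \eqref{eq:load},
\begin{equation}\label{eq:layout}
\text{every set containing $l$ lies within }[0,ka_l].
\end{equation}
Every arm does this with its own law. When we analyse a pair, we write $A$ and $B$ for its sets, and $a_l$ and $b_l$ for their loads. What an arm does never depends on the pair.

\textbf{Step 2: The schemes.}

\emph{Scheme I.} Draw a shared uniform endpoint $l$, independently of $U$. An arm whose load satisfies $U\le ka_l$ announces $S$ with probability $m(S,l)/a_l$. It spends at most the share $m(S,l)$ on each $l$, so the scheme is valid. A pair succeeds with probability at least
\begin{equation}\label{eq:I}
\sum_l\min\{a_l,b_l,1/k\}.
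\end{equation}

\emph{Scheme II.} Each arm draws its own $\xi$ uniformly from $[1,Q]$. It announces the set at position $U\xi$ of its layout if $U\xi\le1$. Given $\xi$, this position has density at most $1$, so the scheme is valid.

\emph{Scheme III.} Draw a shared set $R$ that contains each endpoint independently with probability $p$, independently of $U$. An arm of the first family looks at the set $S$ at position $U/K$. If $R\subseteq S$, it announces $S$ with probability $(1-p)^{|S|}$. Since $\P(R\subseteq S)=(1-p)^{k-|S|}$, it announces with probability $1/K$ given $U$. So it announces $S$ with probability at most $P(S)$, with equality if $S$ lies within $[0,1/K]$.

An arm of the second family picks the smallest $l\in R$ with $U\le b_l/p$, if there is one. It then announces $S$ with probability $m(S,l)/b_l$, using its own shares. It picks a given $l$ with probability at most $p\cdot b_l/p=b_l$, so the scheme is valid.

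Suppose that every $l$ in a set $E\subseteq[k]$ satisfies
\begin{equation}\label{eq:cond}
Kka_l\le\min\{1,b_l/p\}.
\end{equation}
Take a set $S$ that meets $E$, and fix $l\in S\cap E$. By \eqref{eq:layout} and \eqref{eq:cond}, the first arm announces $S$ with probability exactly $\P(A=S)$, and when it does so, $U\le Kka_l\le b_l/p$. This event depends on $R$ only through $R\setminus S$, so it is independent of $\{l\in R\}$. If both events occur, the second arm announces a set that meets $R\subseteq S$. Summing over $S$, the pair succeeds with probability at least
\begin{equation}\label{eq:III}
p\,\P(A\cap E\ne\emptyset).
\end{equation}

\emph{Scheme IV} is Scheme III with the two families exchanged.

\textbf{Step 3: One scheme works.} Fix a pair with $H=H_{ij}>0$, and a coupling of this pair that attains $H$. Let $x_l$ be the probability, under this coupling, that $l$ is the smallest element of $A\cap B$. Write $x(E)=\sum_{l\in E}x_l$. Then $x([k])=H$, and
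\[
x(E)\le\min\{\P(A\cap E\ne\emptyset),\ \P(B\cap E\ne\emptyset)\}.
\]
Let $E_0=\{l:\min(a_l,b_l)>H/(4k)\}$. Applying \eqref{eq:load} to each arm with $y=H/(4k)$ shows that $x(E_0)\ge H/2$.

If \eqref{eq:I} is at least $pH/4$, Scheme I works. So assume that
\begin{equation}\label{eq:small}
\sum_l\min\{a_l,b_l,1/k\}<\frac{rH}{4k}.
\end{equation}
Each $l\in E_0$ contributes at least $H/(4k)$ to this sum, so $|E_0|<r$. Hence $E_1=\{l\in E_0:x_l\ge H/(4r)\}$ satisfies $x(E_1)\ge H/4$. Put $s_l=\min\{1,k\max(a_l,b_l)\}$.

\emph{Case 1: $s_l\le Qx_l/4$ for some $l\in E_1$.} In both layouts, the sets containing $l$ occupy length at least $x_l$ within $[0,s_l]$. If $s_l/Q\le U\le2s_l/Q$, then $U\le x_l/2$ and $QU\ge s_l$, so length at least $x_l/2$ of these sets lies in $[U,QU]$. Given such a $U$, in Scheme II the two arms independently announce sets containing $l$, each with probability at least $x_l/(2QU)$. The pair therefore succeeds with probability at least
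\[
\int_{s_l/Q}^{2s_l/Q}\frac{x_l^2}{4Q^2t^2}\,\mathrm dt=\frac{x_l^2}{8Qs_l}\ge\frac{x_l}{2Q^2}\ge\frac{H}{8rQ^2}\ge\frac{pH}8.
\]
The last inequality uses $Q^3=k$ and $Q\ge r^2$.

\emph{Case 2: $s_l>Qx_l/4$ for all $l\in E_1$.} Then $s_l>QH/(16r)$ on $E_1$. Since $E_1$ is nonempty and $s_l\le1$, \eqref{eq:const} gives
\[
\frac{rH}4<\frac{4r^2}Q\le\frac1K<1.
\]
The right side of \eqref{eq:small} is thus less than $1/k$, so $\min(a_l,b_l)<rH/(4k)$ for every $l$. Let $E=\{l\in E_1:a_l\le b_l\}$, and suppose first that $x(E)\ge H/8$. For $l\in E$,
\[
Kka_l<\frac{KrH}4<1,\qquad
\frac{b_l}p=\frac{kb_l}r\ge\frac{s_l}r>\frac{QH}{16r^2}\ge\frac{KrH}4,
\]
where the last inequality is \eqref{eq:const}. So \eqref{eq:cond} holds, and by \eqref{eq:III} the pair succeeds in Scheme III with probability at least $p\,x(E)\ge pH/8$. If instead $x(E)<H/8$, then $x(E_1\setminus E)\ge H/8$, and the same argument applies to Scheme IV.
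\end{proof}

\begin{thebibliography}{99}

\bibitem[Angel and Spinka(2019)]{angel}
O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

\bibitem[Barak et~al.(2011)]{barak}
B.~Barak, M.~Hardt, T.~Holenstein and D.~Steurer. Subsampling mathematical relaxations and average-case complexity. In \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}, 2011.

\bibitem[Ben-Michael et~al.(2024)]{benmichael}
E.~Ben-Michael, K.~Imai and Z.~Jiang. Policy learning with asymmetric counterfactual utilities. \emph{Journal of the American Statistical Association}, 119, 2024.

\bibitem[Clauser and Horne(1974)]{ch}
J.~F. Clauser and M.~A. Horne. Experimental consequences of objective local theories. \emph{Physical Review D}, 10:526--535, 1974.

\bibitem[Fujishige(1980)]{fujishige}
S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research}, 5:186--196, 1980.

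\bibitem[Gao et~al.(2024)]{gao}
Z.~Gao, S.~Ge and J.~Qian. Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868, 2024.

\bibitem[Jin and Egami(2026)]{jin}
Y.~Jin and N.~Egami. Conformal policy learning with distribution-free safety guarantees. arXiv:2609.17296, 2026.

\bibitem[Kallus(2022)]{kallus}
N.~Kallus. What's the harm? Sharp bounds on the fraction negatively affected by treatment. arXiv:2205.10327, 2022.

\bibitem[Kindler et~al.(2016)]{kkt}
G.~Kindler, A.~Kolla and L.~Trevisan. Approximation of non-boolean 2CSP. In \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}, 2016.

\bibitem[Kleinberg and Tardos(2002)]{kt}
J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{Journal of the ACM}, 49:616--639, 2002.

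\bibitem[Li and Anantharam(2019)]{li}
C.~T. Li and V.~Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

\bibitem[Razborov(1992)]{razborov}
A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106:385--390, 1992.

\bibitem[Richens et~al.(2022)]{richens}
J.~G. Richens, R.~Beard and D.~H. Thompson. Counterfactual harm. arXiv:2204.12993, 2022.

\bibitem[Scauda et~al.(2026)]{sfz}
M.~Scauda, T.~Freidling and Q.~Zhao. Counterfactual optimization of policy interventions: lexical ordering and leapfrogging. arXiv:2608.20505, 2026.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem[Sinha and Zoltners(1979)]{sinha}
P.~Sinha and A.~A. Zoltners. The multiple-choice knapsack problem. \emph{Operations Research}, 27:503--515, 1979.

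\bibitem[Sverdrup et~al.(2025)]{sverdrup}
E.~Sverdrup, H.~Wu, S.~Athey and S.~Wager. Qini curves for multi-armed treatment rules. \emph{Journal of Computational and Graphical Statistics}, 2025.

\end{thebibliography}
\end{document}
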